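\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\mathcal{V}^{bank}}

\begin{document}
\title{A Short Proof of the Characterization of the Proportional \\ Division Value via Composition Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider TU-games on a fixed set of at least two players whose stand-alone worths have a nonzero sum. On this domain, Funaki, Koriyama, Nakada, and Tamura characterize the proportional division value by either composition up or composition down, combined with the strong inessential-game property, grand-coalition normalization, and grand-coalition continuity. We give a short, self-contained proof of their theorem. One auxiliary game serves both composition axioms, and a single application of composition up replaces three claims and an induction in the original argument. We also show that the strong inessential-game property can be deleted from their companion theorem for bankruptcy-type games.
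\end{abstract}

\section{Introduction}

In a cooperative game with transferable utility (TU-game), the proportional division value rescales the vector of stand-alone worths so that it adds up to the grand coalition worth. It is defined whenever the stand-alone worths have a nonzero sum. We call the scaling factor the \emph{ratio} of the game.

\citet{fknt2025}, henceforth FKNT, characterize this value by axioms that compare games on one player set. Our subject is their Theorem~2, which we regard as the main result of their paper. It says that, in the presence of the \emph{strong inessential-game property}, \emph{grand-coalition normalization}, and \emph{grand-coalition continuity}, each of \emph{composition up} and \emph{composition down} singles out the proportional division value. We prove this theorem with the same axioms and on the same domain (Theorem~\ref{thm:composition}), without relying on any result of FKNT.

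The axioms immediately determine payoffs when the ratio is an integer, and continuity leads from rational ratios to real ones. The work lies in passing from integers to rationals. Under \emph{composition up}, FKNT need three claims for this passage. They treat the ratios $(n-1)/n$, then the ratios $1/n$, and then the ratios $m/n$, by an induction on $m$ with two cases and a further family of residual games. Under \emph{composition down}, they use a separate auxiliary game. Theirs is the only earlier proof that we know of.

We make the passage in one step. Given a game with ratio $m/n$, pay each player all but one $n$th of that player's stand-alone worth. The game that remains has the integer ratio $m-n+1$, so its payoffs are known. Undoing the payment is also an allocation at an integer ratio, namely $1-n$, and \emph{composition up} therefore returns the payoffs of the original game. The same auxiliary game works for \emph{composition down}.

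We add three smaller items. First, we record a proof of FKNT's homogeneity characterization without a case distinction (Theorem~\ref{thm:homogeneity}); their proof is already brief. Second, we show that, without continuity, the other axioms of Theorem~\ref{thm:composition} determine the payoff vector at no game with an irrational ratio (Proposition~\ref{prop:continuity}). This repairs one of their independence examples. Third, we prove their characterization on the bankruptcy-type domain without the \emph{strong inessential-game property} (Theorem~\ref{thm:bank}). Our three theorems carry the same numbers as in FKNT. We do not treat their results on nullified-game consistency.

Our proof owes several ingredients to FKNT. The progression from integers to rationals to reals, familiar from Cauchy's functional equation, is their plan as well, and our first and last steps are theirs. Our auxiliary game agrees on proper coalitions with the one in their Claim~3. They apply \emph{composition up} to it with grand coalition worth zero, which yields only the ratio $(n-1)/n$. What is new is that another choice of this worth yields any prescribed ratio $m/n$ directly. For \emph{composition down}, we keep their idea of finding two games with the same transformed game, and observe that no second construction is needed.

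Composition axioms go back to work on surplus sharing and bankruptcy by \citet{moulin1987,moulin2000} and \citet{young1988}. The characterization of the proportional bankruptcy rule by composition and self-duality, due to \citet{young1988} and reproved by \citet{thomson2016}, is the model for FKNT's bankruptcy-type theorem. For TU-games, \citet{fknt2026} study composition axioms within the class of efficient, linear, and symmetric solutions, and \citet{zou2021} give other axiomatizations of the proportional division value.

Section~\ref{sec:model} fixes notation, and Section~\ref{sec:homogeneity} deals with homogeneity. Section~\ref{sec:composition} contains the main proof, followed by the bankruptcy-type result. Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

Fix a finite player set $N$ with $|N|\geq 2$. A \emph{game} is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Its \emph{stand-alone vector} and the sum of that vector are
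\[
a(v):=\bigl(v(\{i\})\bigr)_{i\in N}
\qquad\text{and}\qquad
s(v):=\sum_{i\in N}v(\{i\}).
\]
For a game named $v$, we abbreviate these to $a$ and $s$. Let $\V$ be the set of games with $s\neq 0$. The \emph{ratio} of $v\in\V$ is $v(N)/s$. For $\alpha\in\mathbb{R}$, the game $v^\alpha$ gives worth $\alpha$ to $N$ and agrees with $v$ elsewhere. Since $|N|\geq 2$, it has the same stand-alone vector as $v$.

A \emph{solution} is a map $\varphi:\V\to\mathbb{R}^N$; payoffs are not required to sum to $v(N)$. The \emph{proportional division value} is the solution
\[
P(v):=\frac{v(N)}{s}\,a.
\]
All axioms below are those of FKNT, written in vector form.

\section{A Homogeneity Axiom}\label{sec:homogeneity}

The first two axioms prescribe the effect of multiplying the grand coalition worth by a constant and of lowering it by $s$.

\medskip
\noindent\textbf{Grand-Coalition Homogeneity}: $\varphi\bigl(v^{t\,v(N)}\bigr)=t\,\varphi(v)$ for all $v\in\V$ and $t\in\mathbb{R}$.

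\medskip
\noindent\textbf{Grand-Coalition Normalization}: $\varphi\bigl(v^{v(N)-s}\bigr)=\varphi(v)-a$ for all $v\in\V$.

\begin{theorem}[FKNT]\label{thm:homogeneity}
$P$ is the unique solution on $\V$ that satisfies both \emph{grand-coalition homogeneity} and \emph{grand-coalition normalization}.
\end{theorem}

\begin{proof}
The formula $P(v^\alpha)=(\alpha/s)a$ shows that $P$ satisfies both axioms. Conversely, let $\varphi$ satisfy them, let $v\in\V$, and apply them to $v^s$. The first gives $\varphi(v^{ts})=t\varphi(v^s)$ for all $t$. The second then gives $\varphi(v^s)=\varphi(v^0)+a=a$. Taking $t=v(N)/s$ yields $\varphi(v)=P(v)$.
\end{proof}

\section{Composition Axioms}\label{sec:composition}

\subsection{Characterizations}

For a game $v$ and a vector $x\in\mathbb{R}^N$, define the games $U(x,v)$ and $D(x,v)$ by
\[
U(x,v)(S):=v(S)-\sum_{i\in S}x_i,
\qquad
D(x,v)(S):=
\begin{cases}
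\sum_{i\in S}x_i &\text{if } S\neq N,\\
v(N) &\text{if } S=N.
\end{cases}
\]
In the first game, $x$ has already been paid out. In the second, $x$ serves as a vector of claims on $v(N)$. The composition axioms take $x$ to be the payoff vector at a \emph{reference worth} $\alpha$.

\medskip
\noindent\textbf{Composition Up}: For all $v\in\V$ and $\alpha\in\mathbb{R}$, with $x=\varphi(v^\alpha)$,
\[
U(x,v)\in\V\ \Rightarrow\ \varphi(v)=x+\varphi\bigl(U(x,v)\bigr).
\]

\noindent\textbf{Composition Down}: For all $v\in\V$ and $\alpha\in\mathbb{R}$, with $x=\varphi(v^\alpha)$,
\[
D(x,v)\in\V\ \Rightarrow\ \varphi(v)=\varphi\bigl(D(x,v)\bigr).
\]

The two premises are equivalent to $\sum_i x_i\neq s$ and $\sum_i x_i\neq 0$, respectively, which is how FKNT state them. The theorem involves two more axioms.

\medskip
\noindent\textbf{Strong Inessential-Game Property}: $\varphi(v)=a$ for all $v\in\V$ with $v(N)=s$.

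\medskip
\noindent\textbf{Grand-Coalition Continuity}: For all $v\in\V$, the map $\alpha\mapsto\varphi(v^\alpha)$ is continuous.

\begin{theorem}[FKNT]\label{thm:composition}
For a solution $\varphi:\V\to\mathbb{R}^N$, conditions (i)--(iii) are equivalent.
\begin{enumerate}
\item[(i)] $\varphi=P$.
\item[(ii)] \emph{Composition up} holds, together with the \emph{strong inessential-game property}, \emph{grand-coalition normalization}, and \emph{grand-coalition continuity}.
\item[(iii)] \emph{Composition down} holds, together with the same three axioms.
\end{enumerate}
\end{theorem}

After checking the axioms for $P$, we prove the two converse implications together. We treat integer, rational, and real ratios in turn, and composition enters only in the second of these steps.

\begin{proof}
(i) $\Rightarrow$ (ii) and (iii). The three common axioms can be read off from $P(v^\alpha)=(\alpha/s)a$. Put $x=(\alpha/s)a$. The games $U(x,v)$ and $D(x,v)$ have stand-alone vectors that are multiples of $a$, and their grand coalition worths are $v(N)-\alpha$ and $v(N)$. Hence, whenever the game in question lies in $\V$,
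\[
P\bigl(U(x,v)\bigr)=\frac{v(N)-\alpha}{s}\,a=P(v)-x,
\qquad
P\bigl(D(x,v)\bigr)=\frac{v(N)}{s}\,a=P(v).
\]

\medskip
\noindent (ii) or (iii) $\Rightarrow$ (i).

\smallskip
\noindent\textbf{Step 1: Integer ratios.} Let $v\in\V$. The function $t\mapsto\varphi(v^{ts})-ta$ has period $1$ by \emph{grand-coalition normalization}, and it vanishes at $t=1$ by the \emph{strong inessential-game property}. So $\varphi=P$ at every game with an integer ratio.

\smallskip
\noindent\textbf{Step 2: Rational ratios.} Let $v\in\V$ have ratio $m/n$, where $m,n\in\mathbb{Z}$ and $n\geq 1$. Set
\[
y:=\frac{n-1}{n}\,a
\qquad\text{and}\qquad
w:=U(y,v).
\]
Then $a(w)=a/n$ and $s(w)=s/n\neq 0$, so Step~1 gives
\begin{equation}\label{eq:grid}
\varphi\bigl(w^{ks/n}\bigr)=\frac{k}{n}\,a\qquad\text{for all } k\in\mathbb{Z}.
\end{equation}

Under (ii), apply \emph{composition up} to $w$ with reference worth $(1-n)s/n$. The reference payoff vector is $-y$ by \eqref{eq:grid}, and $U(-y,w)=v\in\V$. Thus $\varphi(w)=-y+\varphi(v)$. Since $w(N)=(m-n+1)s/n$, equation \eqref{eq:grid} yields
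\[
\varphi(v)=\varphi(w)+y=\frac{m-n+1}{n}\,a+\frac{n-1}{n}\,a=\frac{m}{n}\,a.
\]

Under (iii), apply \emph{composition down} to $v$ and to $w^{v(N)}$, each with reference worth $s$. Both reference payoff vectors equal $a$, by Step~1 and \eqref{eq:grid}. Both transformed games therefore equal $D(a,v)\in\V$. Since $v(N)=ms/n$, equation \eqref{eq:grid} yields
\[
\varphi(v)=\varphi\bigl(D(a,v)\bigr)=\varphi\bigl(w^{v(N)}\bigr)=\frac{m}{n}\,a.
\]

\noindent\textbf{Step 3: Real ratios.} Let $v\in\V$. By Step~2, $\varphi(v^{ts})=ta$ for all rational $t$, and hence for all real $t$ by \emph{grand-coalition continuity}. Taking $t=v(N)/s$ gives $\varphi(v)=P(v)$.
\end{proof}

We next turn to the independence of \emph{grand-coalition continuity}. The following example shows that Step~2 reaches every game at which the other axioms determine the payoff vector. It uses a discontinuous additive function \citep{hamel1905}, and thus the axiom of choice.\footnote{The example that FKNT give for this purpose violates both composition axioms. For a fixed rational $c>0$, it selects $P(v^{v(N)-c})$ if $a\in\mathbb{Z}^N$ and $v(N)\notin\mathbb{Q}$, and $P(v)$ otherwise. When $a=(1,0,\dots,0)$ and $v(N)=\sqrt2$, it selects $(\sqrt2-c)a$, whereas either composition axiom with reference worth $1/2$ requires $\sqrt2\,a$. Proposition~\ref{prop:continuity} confirms their assertion that continuity is independent of the other axioms.}

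\begin{proposition}\label{prop:continuity}
For each $v_0\in\V$ with an irrational ratio, some solution $\varphi$ with $\varphi(v_0)\neq P(v_0)$ satisfies \emph{composition up}, \emph{composition down}, the \emph{strong inessential-game property}, and \emph{grand-coalition normalization}.
\end{proposition}

\begin{proof}
The numbers $s(v_0)$ and $v_0(N)$ are linearly independent over $\mathbb{Q}$. Extending them to a basis of $\mathbb{R}$ over $\mathbb{Q}$, we obtain an additive $h:\mathbb{R}\to\mathbb{R}$ with $h(s(v_0))=0$ and $h(v_0(N))=1$. Fix a nonzero $z\in\mathbb{R}^N$ whose coordinates sum to zero, and define
\[
\varphi(v):=v(N)\,b(v)+h\bigl(v(N)\bigr)z,
\qquad\text{where}\quad
b(v):=\frac{a-h(s)z}{s}.
\]
Then $\varphi(v_0)=P(v_0)+z$.

Fix $v\in\V$ and let $g(\alpha):=\varphi(v^\alpha)=\alpha b(v)+h(\alpha)z$. The map $g$ is additive and $g(s)=a$, which gives the last two axioms. Moreover, the coordinates of $g(\beta)$ sum to $\beta$. So if a game $u\in\V$ has stand-alone vector $g(\beta)$, then $s(u)=\beta$ and $b(u)=b(v)$, whence $\varphi(u)=g(u(N))$. The games $U(g(\alpha),v)$ and $D(g(\alpha),v)$ have stand-alone vectors $g(s-\alpha)$ and $g(\alpha)$. When they lie in $\V$, their payoff vectors are therefore $g(v(N)-\alpha)=\varphi(v)-g(\alpha)$ and $g(v(N))=\varphi(v)$, as the composition axioms require.
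\end{proof}

\subsection{Connection to Bankruptcy Problems}

Reading $a$ as a vector of claims and $v(N)$ as an endowment leads to the domain
\[
\Vb:=\bigl\{v\in\V:\ a\in\mathbb{R}^N_+\ \text{and}\ 0\leq v(N)\leq s\bigr\}.
\]
In this subsection, solutions are defined on $\Vb$, and \emph{grand-coalition continuity} refers to $\alpha\in[0,s]$. FKNT adapt the other axioms as follows.

\medskip
\noindent\textbf{Limited Composition Up}: For all $v\in\Vb$ and $\alpha\in[0,v(N)]$, with $x=\varphi(v^\alpha)$,
\[
U(x,v)\in\Vb\ \Rightarrow\ \varphi(v)=x+\varphi\bigl(U(x,v)\bigr).
\]

\noindent\textbf{Limited Composition Down}: For all $v\in\Vb$ and $\alpha\in[v(N),s]$, with $x=\varphi(v^\alpha)$,
\[
D(x,v)\in\Vb\ \Rightarrow\ \varphi(v)=\varphi\bigl(D(x,v)\bigr).
\]

\noindent\textbf{Reverse Grand-Coalition Normalization}: $\varphi\bigl(v^{s-v(N)}\bigr)=a-\varphi(v)$ for all $v\in\Vb$.

\begin{theorem}\label{thm:bank}
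For a solution $\varphi:\Vb\to\mathbb{R}^N$, conditions (i)--(iii) are equivalent.
\begin{enumerate}
\item[(i)] $\varphi=P$.
\item[(ii)] \emph{Limited composition up} holds, together with \emph{reverse grand-coalition normalization} and \emph{grand-coalition continuity}.
\item[(iii)] \emph{Limited composition down} holds, together with the same two axioms.
\end{enumerate}
\end{theorem}

Theorem~3 of FKNT also lists the \emph{strong inessential-game property} in (ii) and (iii). Since $P$ has that property, their statement follows from this one. We use their halving step, but start from the ratio $1/2$, where the property is not needed, instead of the ratios $0$ and $1$. In place of their induction, we finish with the standard contraction argument for self-similar sets \citep{hutchinson1981}.

\begin{proof}
(i) $\Rightarrow$ (ii) and (iii). Composition and continuity were verified in the proof of Theorem~\ref{thm:composition}. Also, $P(v^{s-v(N)})=(1-v(N)/s)a=a-P(v)$.

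\medskip
\noindent (ii) or (iii) $\Rightarrow$ (i). We must show that the set
\[
T:=\bigl\{t\in[0,1]:\ \varphi\bigl(v^{t\,s(v)}\bigr)=t\,a(v)\ \text{for all } v\in\Vb\bigr\}
\]
is all of $[0,1]$. It is closed by \emph{grand-coalition continuity}. By \emph{reverse grand-coalition normalization}, $\varphi(v^{ts})+\varphi(v^{(1-t)s})=a$ for all $t\in[0,1]$. Hence $1/2\in T$, and $T$ is invariant under the reflection $t\mapsto 1-t$.

Let $t\in T$. We use the reference worth $s/2$, whose payoff vector is $a/2$. Under (ii), let $v\in\Vb$ have ratio $(1+t)/2$. Then $s/2\leq v(N)$, and $U(a/2,v)$ is a game in $\Vb$ with stand-alone vector $a/2$ and ratio $t$. So $\varphi(v)=a/2+ta/2$, which shows that $(1+t)/2\in T$. Under (iii), let $v\in\Vb$ have ratio $t/2$. Then $s/2\geq v(N)$, and $D(a/2,v)$ is a game in $\Vb$ with stand-alone vector $a/2$ and ratio $t$. So $\varphi(v)=ta/2$, which shows that $t/2\in T$.

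Reflecting before and after either of the maps $t\mapsto t/2$ and $t\mapsto(1+t)/2$ produces the other. Thus, in either case, both maps send $T$ into itself. Let $\delta$ be the largest distance from a point of $[0,1]$ to $T$. Each point of $[0,1]$ is the image of a point of $[0,1]$ under one of the two maps, and both maps halve distances. Hence $\delta\leq\delta/2$, so $\delta=0$. As $T$ is closed, $T=[0,1]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The composition characterization of the proportional division value on $\V$ rests on one reduction. Once payoffs are known at integer ratios, either composition axiom links a game with ratio $m/n$ to a game with stand-alone vector $a/n$ and an integer ratio. Continuity is needed at exactly the remaining games. On $\Vb$, \emph{reverse grand-coalition normalization} supplies its own starting point, the ratio $1/2$, which makes the \emph{strong inessential-game property} redundant in the characterization on that domain.

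\end{document}
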